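\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\Alg}{\textbf{Alg}}
\newcommand{\Sample}{\textbf{Sample}}
\newcommand{\Gate}{\textbf{Gate}}
\newcommand{\Sign}{\textbf{Sign}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\head}{\operatorname{head}}
\newenvironment{code}[1]
 {\begin{center}\begin{tabular}{rp{0.75\textwidth}}\toprule
  \multicolumn{2}{l}{#1}\\ \midrule}
 {\bottomrule\end{tabular}\end{center}}

\begin{document}

\title{Perfect simulation from local correctness without termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
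\maketitle

\begin{abstract}
A recursive sampler is locally correct if it produces its target distribution whenever its recursive calls are answered by exact draws. Huber's Fundamental Theorem of Perfect Simulation (FTPS) says that such a sampler is exact if it also terminates with probability 1. We replace termination by the weaker requirement that the recursion determine its target uniquely. For schemes with countably many parameters and finite output sets, one algorithm, using the scheme only as a black box, returns each value with exactly the least probability that any solution of the recursion gives it. No black-box algorithm justified by local correctness alone can do better. The recursion may have no base case, and its truncations need not converge. A version for arbitrary spaces contains the FTPS as a special case. When the linearized recursion has a bounded inverse and the target probabilities are bounded below, a second algorithm turns an approximate sampler into an exact one at polynomial expected cost, even if the target is a repelling fixed point.
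\end{abstract}

\section{Introduction}

Many exact samplers are recursive. Acceptance/rejection, Coupling from the Past \cite{pw96}, linear Bernoulli factories \cite{huber16}, and lazy samplers for spin systems \cite{aj} all reduce one draw to a random number of further draws. Huber \cite{huber17,huber19} identified the common reason that they work.

\begin{definition}
A \emph{probabilistic recursive scheme (PRS)} is a randomized algorithm $\Alg(\alpha)$, with parameter $\alpha\in\cP$ and output in a measurable space $\Omega_\alpha$, that may call itself. It proceeds in discrete steps. Each call uses fresh randomness and communicates only through its parameter and its output.
\end{definition}

Let $\mu=(\mu_\beta)_{\beta\in\cP}$ be a measurable family of subprobability distributions. Write $\Phi(\mu)_\alpha$ for the output law of $\Alg(\alpha)$ when each recursive call $\Alg(\beta)$ is replaced by an independent draw from $\mu_\beta$. Missing mass always stands for a call that never returns.

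\begin{definition}
A PRS is \emph{locally correct} for a family $\pi$ of probability distributions if $\Phi(\pi)=\pi$.
\end{definition}

The Fundamental Theorem of Perfect Simulation (FTPS) \cite[Theorem 1]{huber19} states that if $\Alg$ is locally correct for $\pi$ and terminates with probability 1 for every $\alpha$, then $\Alg(\alpha)$ has law $\pi_\alpha$. Termination is a serious restriction. Consider the following scheme, in which $p$ is unknown.

\begin{code}{\textbf{Nand}}
1) & Draw $B\sim\Bern(p)$\\
2) & If $B=0$, return 1\\
3) & $X_1\leftarrow\textbf{Nand}$, $X_2\leftarrow\textbf{Nand}$\\
4) & Return $1-X_1X_2$\\
\end{code}

\begin{lemma}\label{lem:nand}
For every $p$, \textbf{Nand} is locally correct for exactly one distribution. It terminates with probability 1 only when $p\le1/2$. For $p>3/4$ its target is a repelling fixed point of $\Phi$.
\end{lemma}

\begin{proof}
On means, $\Phi(z)=1-pz^2$. The only fixed point in $[0,1]$ is $2/(1+\sqrt{1+4p})$, and there $|\Phi'|=\sqrt{1+4p}-1$. The calls form a branching process with mean offspring $2p$.
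\end{proof}

So a recursion can specify its target completely and still fall outside the FTPS. In this example one could solve the equation and design a Bernoulli factory for the solution. This paper gives a general method that needs neither the solution nor the equation. To allow arbitrary spaces, we single out the calls that will no longer be executed recursively.

\begin{definition}
A \emph{cut set} is a countable set $F\subseteq\cP$ such that $\Omega_\beta$ is finite for every $\beta\in F$. A \emph{cut run} from $\alpha$ executes $\Alg(\alpha)$, except that every recursive call with parameter in $F$, at any depth, is answered from outside. For a family $\mu=(\mu_\beta)_{\beta\in F}$ of probability distributions, let $\Psi(\mu)_\alpha$ be the output law of the cut run when the answers are independent draws from $\mu$. Call $\mu$ \emph{consistent} if
\[
\Psi(\mu)_\beta\le\mu_\beta\qquad\text{for all }\beta\in F.
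\]
\end{definition}

In the basic case, $F=\cP$ and a run returns whatever answers it is given. Then the consistent families are exactly those for which $\Alg$ is locally correct.

\begin{definition}
A \emph{wrapper} is a randomized algorithm that knows $F$ and the sets $\Omega_\beta$, $\beta\in F$, but nothing else about the scheme. It may start cut runs from parameters in $F$, advance them step by step, see and answer their calls to $F$, and see their outputs. It is \emph{sound} if, whenever the scheme is locally correct for a family $\pi$, on input $\alpha\in F$ it returns each $x$ with probability at most $\pi_\alpha(x)$.
\end{definition}

Section~\ref{sec:proof} constructs a wrapper, $\Sample$, for which the next two theorems hold.

\begin{theorem}[FTPS without termination]\label{thm:main}
Let $\Alg$ be a PRS with cut set $F$ that satisfies the following.
\begin{enumerate}
\item It is locally correct for $\pi$.
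\item No family other than $(\pi_\beta)_{\beta\in F}$ is consistent.
\item For $\alpha\notin F$, the cut run from $\alpha$ with answers drawn from $\pi$ returns with probability 1. (This is vacuous when $F=\cP$.)
\end{enumerate}
Then for $\alpha\in F$, $\Sample(\alpha)$ terminates with probability 1 and has law $\pi_\alpha$. For $\alpha\notin F$, the same is true of the cut run from $\alpha$ with its calls answered by $\Sample$.

If $\Alg$ satisfies the hypotheses of the FTPS, then conditions 1--3 hold for every cut set.
\end{theorem}

The choice $F=\emptyset$ is the FTPS itself. The choice $F=\cP$ covers \textbf{Nand} for every $p$, including $p=1$, where there is no base case. Theorem~\ref{thm:main} comes from an exact formula that needs no hypothesis on the scheme.

\begin{theorem}\label{thm:law}
For every PRS with cut set $F$, consistent families exist, and for all $\alpha\in F$ and $x\in\Omega_\alpha$,
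\[
\prob(\Sample(\alpha)\text{ returns }x)=\min\{\mu_\alpha(x):\mu\text{ is consistent}\}.
\]
The wrapper $\Sample$ is sound, and no sound wrapper returns any $x$ with larger probability on any scheme. In particular, some sound wrapper terminates with probability 1 at $\alpha$ if and only if all consistent families agree at $\alpha$.
\end{theorem}

There are three lines of earlier work to compare with.

\begin{enumerate}
\item A scheme with one parameter and one recursive call is a Markov chain. Asmussen, Glynn and Thorisson \cite{agt} showed that an unknown finite irreducible chain can be sampled exactly, and efficient methods followed \cite{lw,pw98}. Theorem~\ref{thm:main} extends their existence result to nonlinear recursions with infinitely many parameters and unboundedly many calls.

\item $\Sample$ repeatedly releases a fraction of the probability that it still owes to each output. This idea comes from the Bernoulli factories of Keane and O'Brien \cite{ko} and Paes Leme and Schneider \cite{ps}, as does the use of polynomial lower bounds near zeros. The theorem of \cite{ps} treats continuous functions of finitely many coins on a compact domain. Here there are infinitely many coins, and the minimum in Theorem~\ref{thm:law} can be discontinuous in their biases. The lower bounds must also be extracted from the scheme.

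\item Davies and Tan \cite{dt} obtain constant expected time for explicitly known analytic recursions whose gradients have $\ell_1$ norm below 1. Liu, Wang, Yin and Zhou \cite{lwyz} correct an approximate sampler using a locally correct reduction of small total sensitivity. Theorem~\ref{thm:fast} below shares ideas with both. It applies to black-box schemes and requires a bounded inverse for $\Id-\Phi'(\pi)$ in place of small sensitivity. It does not recover the sharper degree dependence that \cite{lwyz} proves for spin systems.
\end{enumerate}

Section~\ref{sec:proof} proves Theorems~\ref{thm:main} and~\ref{thm:law}. Section~\ref{sec:protocols} gives an application to Markov chains and the efficient algorithm. Section~\ref{sec:models} discusses implementation and shows that neither restriction on cut sets can be dropped. The appendix completes the running time analysis.

\section{Proof of the FTPS without termination}\label{sec:proof}

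We first express $\Psi$ in terms of coins that a wrapper can flip. Suppose $F\ne\emptyset$, and let $\cI$ be the set of pairs $(\beta,x)$ with $\beta\in F$ and $x\in\Omega_\beta$. Write $\mu_i=\mu_\beta(x)$ for $i=(\beta,x)$. The families of probability distributions on $F$ form a compact metrizable set $M\subseteq[0,1]^{\cI}$.

\begin{definition}
A \emph{record} $t$ consists of a pair $\head(t)=(\beta,y)\in\cI$, a finite list of \emph{answers} $(\beta_1,x_1),\dots,(\beta_k,x_k)\in\cI$, and a step count $s$. Its \emph{weight} $w_t$ is the probability that a cut run from $\beta$, given the answers $x_1,\dots,x_k$ in turn, calls exactly $\beta_1,\dots,\beta_k$ and returns $y$ at step $s$.
\end{definition}

Number the records $1,2,\dots$. A wrapper can flip a coin of bias $w_t$ by advancing one run for at most $s$ steps. With $\mu^t=\prod_j\mu_{\beta_j}(x_j)$, we have $\Psi(\mu)_i=\sum_{\head(t)=i}w_t\mu^t$. For a vector $v$ of weights define the closed set
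\[
C_n(v)=\Big\{\mu\in M:\sum_{t\le n,\ \head(t)=i}v_t\mu^t\le\mu_i\text{ for all }i\in\cI\Big\}.
\]
It shrinks as $n$ or $v$ increases. The set of consistent families is the compact set $\bigcap_nC_n(w)$.

\begin{lemma}\label{lem:limit}
Suppose $v^{(n)}\in[0,1]^n$, $v^{(n)}_t\to w_t$ for every $t$, and $\mu^{(n)}\in C_n(v^{(n)})$. Then every limit point of $(\mu^{(n)})$ is consistent.
\end{lemma}

\begin{proof}
For $n\ge k$ we have $\mu^{(n)}\in C_k(v^{(n)})$. For fixed $k$ these inequalities involve finite sums, so they pass to the limit.
\end{proof}

The main difficulty is that an output of probability zero must never be returned, however misleading the coin flips have been. We therefore need finite evidence that an output has positive probability.

\begin{definition}
A set $S\subseteq\cI$ is \emph{full} if it contains a pair $(\beta,x)$ for every $\beta\in F$. It is \emph{closed} under a set $R$ of records if it contains the head of each $t\in R$ whose answers all lie in $S$. Say $R$ \emph{forces} $i$ if every full set closed under $R$ contains $i$.
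\end{definition}

\begin{lemma}\label{lem:support}
If $S$ is full and closed under all records of positive weight, then some consistent family vanishes outside $S$. In particular, consistent families exist.
\end{lemma}

\begin{proof}
Let $M_S$ be the set of families in $M$ that vanish outside $S$, and fix $\sigma\in M_S$. For $\mu\in M_S$, give each $i$ the mass $\sum_{t\le n,\,\head(t)=i}w_t\mu^t$. This mass vanishes outside $S$, and its total at each parameter is at most 1. At each $\beta$, add the multiple of $\sigma_\beta$ that brings the total to 1. Call the result $T_n(\mu)$.

The map $T_n$ is continuous. Its values lie in the set of members of $M_S$ that agree with $\sigma$ except at parameters occurring in the first $n$ records. That set is compact, convex and finite dimensional, so Brouwer's theorem gives a fixed point of $T_n$. The fixed point lies in $M_S\cap C_n(w)$. Now apply Lemma~\ref{lem:limit}. For the last claim take $S=\cI$.
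\end{proof}

Fix $\alpha\in F$, and let $f(x)$ be the minimum in Theorem~\ref{thm:law}. Note that $\sum_xf(x)\le1$.

\begin{lemma}\label{lem:finite}
If $f(x)>0$, then a finite set of records of positive weight forces $(\alpha,x)$.
\end{lemma}

\begin{proof}
View $S$ as a point of the compact space $\{0,1\}^{\cI}$. Being full is a closed condition because each $\Omega_\beta$ is finite. Omitting $(\alpha,x)$, and being closed under a given record, are also closed conditions. If no finite set of records of positive weight forces $(\alpha,x)$, compactness gives a full $S$ that omits $(\alpha,x)$ and is closed under all of them. Lemma~\ref{lem:support} then gives $f(x)=0$.
\end{proof}

The following test looks for such a set. Call a parameter \emph{relevant} at stage $n$ if it equals $\alpha$ or occurs in the first $n$ records. Let $q_n$ be the largest size of a relevant output set. Let $k_n$ be the largest number of answers in these records, or 1 if that is larger. Put
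\[
D_n=(k_n+1)^n,\qquad L_n=n(D_nq_n)^{D_n}.
\]

\begin{code}{$\Gate(n,x)$}
1) & For each $t\le n$, flip the $w_t$ coin in $D_n$ blocks of $D_n$ flips\\
2) & Let $R$ be the set of $t$ that have a success in every block\\
3) & Pass if $R$ forces $(\alpha,x)$, and otherwise fail\\
\end{code}

\begin{lemma}\label{lem:gate}
Let $g_n(x)$ be the probability that $\Gate(n,x)$ passes. Then $g_n(x)\le L_nf(x)$. If $f(x)>0$, then $g_n(x)\to1$.
\end{lemma}

\begin{proof}
Drop the subscript from $k_n,q_n,D_n$. Suppose $R\subseteq\{1,\dots,n\}$ forces $(\alpha,x)$. Let $\omega=\min_{t\in R}w_t$, with $\omega=1$ if $R$ is empty. We claim that
\begin{equation}\label{eq:poly}
f(x)\ge(\omega/q)^D.
\end{equation}
Take a consistent $\mu$, and start with the full set containing one most likely output of each $\mu_\beta$. While some $t\in R$ has its answers in the set but not its head, add the head. After at most $n$ additions the set is closed under $R$, so it contains $(\alpha,x)$.

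Let $a_j$ be the least value of $\mu$ on the pairs with relevant parameter that are present after $j$ additions. Then $a_0\ge1/q$. Consistency gives $\mu_{\head(t)}\ge w_t\mu^t$, so $a_{j+1}\ge\omega a_j^k$. By induction $a_j\ge(\omega/q)^{(k+1)^j}$, which proves \eqref{eq:poly}.

For the random set $R$ in the test, $\prob(t\in R)=(1-(1-w_t)^D)^D$. Hence
\begin{equation}\label{eq:blocks}
1-D(1-w_t)^D\le\prob(t\in R)\le(Dw_t)^D.
\end{equation}
If $f(x)\ge q^{-D}$, then $L_nf(x)\ge1\ge g_n(x)$. Otherwise \eqref{eq:poly} shows that passing requires some $t\in R$ with $w_t^D\le q^Df(x)$. A union bound over such $t$ gives $g_n(x)\le n(Dq)^Df(x)$.

Finally, $D_n\ge2^n$. By \eqref{eq:blocks}, $R$ contains the finite set of Lemma~\ref{lem:finite} with probability tending to 1, and then the test passes.
\end{proof}

We can now define $\Sample$, which works in rounds. Round $n$ uses two known functions of a vector $v\in[0,1]^n$.

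The first is a lower estimate of $f$. Let $\ell_n(x;v)$ be the largest $\ell\in\{0,1/n,\dots,1\}$ such that $\mu_\alpha(x)\ge\ell$ for every $\mu\in C_n((v-1/n)^+)$. The subtraction and positive part are taken coordinatewise.

The second is the probability $A_{n-1}(x;v)$ that the first $n-1$ rounds would return $x$ if coin $t$ had bias $v_t$. Thus $A_0=0$. Each round makes a bounded number of flips and uses rational auxiliary probabilities. So $A_{n-1}(x;\cdot)$ is a polynomial with rational coefficients, which can be found by listing all outcomes of the earlier rounds. From its coefficients compute an integer $\Lambda_n\ge1$ that is a Lipschitz constant for every $A_{n-1}(x;\cdot)$ on $[0,1]^n$ in the maximum norm.

\begin{code}{$\Sample(\alpha)$}
1) & For $n=1,2,\dots$\\
2) & \quad For each $t\le n$, let $\hat w_t$ be the mean of $2^nn^3\Lambda_n^2L_n$ flips of the $w_t$ coin\\
3) & \quad For each $x$, let $Z_n(x)=(\ell_n(x;\hat w)-A_{n-1}(x;\hat w)-1/n)^+$\\
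4) & \quad Draw $X$ uniformly from $\Omega_\alpha$, then $B\sim\Bern(Z_n(X)/4)$\\
5) & \quad If $B=1$ and $\Gate(n,X)$ passes, return $X$\\
\end{code}

All flips are fresh, and $0\le Z_n(x)\le1$. Round $n$ is defined in terms of earlier rounds only.

\begin{lemma}\label{lem:sample}
$\Sample(\alpha)$ returns $x$ with probability $f(x)$.
\end{lemma}

\begin{proof}
Let $\Delta_n(x)=f(x)-A_n(x;w)$, and let $s_n$ be the probability that the first $n$ rounds return nothing. By independence,
\begin{equation}\label{eq:step}
\Delta_{n-1}(x)-\Delta_n(x)=\frac{s_{n-1}\,\mean[Z_n(x)]\,g_n(x)}{4|\Omega_\alpha|}.
\end{equation}

Call round $n$ \emph{good} if $|\hat w_t-w_t|\le1/(n\Lambda_n)$ for all $t\le n$. By Chebyshev's inequality, it fails to be good with probability at most $2^{-n}/L_n$. In a good round, $A_{n-1}(x;\hat w)$ is within $1/n$ of $A_{n-1}(x;w)$, and
\[
(w-2/n)^+\le(\hat w-1/n)^+\le w
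\]
in the first $n$ coordinates. Let $f_n(x)$ be the minimum of $\mu_\alpha(x)$ over $C_n((w-2/n)^+)$. Then $f_n(x)\le f(x)$, and Lemma~\ref{lem:limit} gives $f_n(x)\to f(x)$. In a good round $f_n(x)-1/n\le\ell_n(x;\hat w)\le f(x)$, and so
\begin{equation}\label{eq:good}
\Delta_{n-1}(x)-(f(x)-f_n(x))-3/n\ \le\ Z_n(x)\ \le\ \Delta_{n-1}(x)^+.
\end{equation}

We first show by induction that $\Delta_n(x)\ge2^{-n}f(x)$. This holds for $n=0$. If it holds for $n-1$, then \eqref{eq:step}, \eqref{eq:good} and Lemma~\ref{lem:gate} give
\[
\Delta_{n-1}(x)-\Delta_n(x)
\le\frac14\Big(\Delta_{n-1}(x)+\frac{2^{-n}g_n(x)}{L_n}\Big)
\le\frac14\big(\Delta_{n-1}(x)+2^{-n}f(x)\big)
\le\frac{\Delta_{n-1}(x)}2,
\]
which completes the induction.

So $\Delta_n(x)$ decreases to a limit $\Delta\ge0$. Suppose $\Delta>0$. Then $f(x)>0$, so $g_n(x)\to1$. By \eqref{eq:good}, $\liminf_n\mean[Z_n(x)]\ge\Delta$. Also
\[
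s_n=1-\sum_yA_n(y;w)\ge\sum_y\Delta_n(y)\ge\Delta.
\]
The right side of \eqref{eq:step} therefore stays away from zero, while the left side tends to zero. This contradiction shows that $\Delta=0$.
\end{proof}

It remains to connect consistency with local correctness. This is the usual least fixed point argument, and is close to the proof of the FTPS in \cite{huber19}. Here $F$ may be empty.

\begin{lemma}\label{lem:compare}
Let $\Alg$ be locally correct for $\pi$. Then $\Psi(\pi)_\alpha\le\pi_\alpha$ for all $\alpha\in\cP$. If $\Alg$ also terminates with probability 1 from every parameter, then $\pi_\alpha\le\Psi(\mu)_\alpha$ for all $\alpha\in\cP$ and all consistent $\mu$.
\end{lemma}

\begin{proof}
Let $\Psi_n(\mu)$ be the output law of the cut run restricted to runs with at most $n$ levels of executed calls. Then $\Psi_0(\mu)=0$, $\Psi_n(\mu)\uparrow\Psi(\mu)$, and
\[
\Psi_{n+1}(\mu)=\Phi\big(\mu\text{ on }F,\ \Psi_n(\mu)\text{ off }F\big).
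\]
Since $\Phi$ is monotone and fixes $\pi$, induction gives $\Psi_n(\pi)\le\pi$. This proves the first claim.

The case $F=\emptyset$ shows that the output law $\lim_n\Phi^n(0)$ of $\Alg$ is at most $\pi$. Under termination it equals $\pi$. Now let $\mu$ be consistent and suppose $\Phi^n(0)\le\Psi_n(\mu)$, as is true for $n=0$. Then $\Phi^n(0)\le\mu$ on $F$, so monotonicity gives $\Phi^{n+1}(0)\le\Psi_{n+1}(\mu)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Existence and the formula are Lemmas~\ref{lem:support} and~\ref{lem:sample}. If $\Alg$ is locally correct for $\pi$, then $\pi$ restricted to $F$ is consistent by Lemma~\ref{lem:compare}. Hence $\Sample$ is sound.

For optimality, fix a sound wrapper, a consistent $\mu$ and an integer $s$. Let $\lambda_\beta$ be the part of $\Psi(\mu)_\beta$ that comes from runs of at most $s$ steps, so that $\lambda_\beta\le\mu_\beta$. Define a new scheme with parameter set $F$ as follows. It imitates the cut run from $\beta$ for $s$ steps, making a recursive call at each call to $F$. If it has not returned by then, it returns a draw from $\mu_\beta-\lambda_\beta$, normalized. If that measure is zero, it returns any fixed value.

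When the answers come from $\mu$, the probability of reaching this last instruction equals the mass of $\mu_\beta-\lambda_\beta$. So the new scheme is locally correct for $\mu$. The two schemes look the same to the wrapper until it advances some run beyond $s$ steps. By soundness, the probability that it returns $x$ without doing so is at most $\mu_\alpha(x)$. Let $s\to\infty$ and minimize over $\mu$.

Finally, $\sum_xf(x)=1$ exactly when all consistent families agree at $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\alpha\in F$, apply Theorem~\ref{thm:law} and condition 2. For $\alpha\notin F$, independent calls to $\Sample$ supply exact answers, so the output law is $\Psi(\pi)_\alpha\le\pi_\alpha$. It has mass 1 by condition 3, and therefore equals $\pi_\alpha$.

Now assume the hypotheses of the FTPS. By Lemma~\ref{lem:compare}, a consistent $\mu$ satisfies $\pi\le\Psi(\mu)\le\mu$ on $F$, which gives condition 2. The same lemma gives $\Psi(\pi)=\pi$, and hence condition 3.
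\end{proof}

\section{Perfect simulation protocols}\label{sec:protocols}

We begin with a direct application of Theorem~\ref{thm:main}, and then turn to running time.

\subsection{Unknown Markov chains}

Let $A$ be a finite set, and consider a Markov chain on $A^{\mathbb N}$ with update function $\phi(x,U)$, where $U$ holds the random choices. Suppose the first $n$ coordinates of $\phi(x,U)$ depend on $x$ only through its first $s(n)\ge n$ coordinates, and can be simulated from them. The function $s$ is known, but the transition probabilities need not be. Probabilistic cellular automata on a lattice have this form.

\begin{code}{$\textbf{Chain}(n)$}
1) & $Y\leftarrow\textbf{Chain}(s(n))$\\
2) & With probability $1/2$, return the first $n$ coordinates of $Y$\\
3) & Otherwise draw $U$ and return the first $n$ coordinates of $\phi(Y,U)$\\
\end{code}

\begin{lemma}
If the chain has a unique stationary distribution, then $\Sample(n)$ applied to \textbf{Chain} draws exactly from its marginal on the first $n$ coordinates.
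\end{lemma}

\begin{proof}
Take $F=\cP=\mathbb N$. Let $P$ be the transition kernel and $\bar P=(\Id+P)/2$. The scheme is locally correct for the stationary marginals.

Let $\mu$ be consistent. Iterating $\mu=\Phi(\mu)$ shows that, for each $k$, $\mu_n$ is the marginal of $\lambda_k\bar P^k$ for some distribution $\lambda_k$ on $A^{\mathbb N}$. The total variation distance between $\lambda_k\bar P^k$ and $\lambda_k\bar P^kP$ is at most that between a binomial$(k,1/2)$ law and its shift by 1, which tends to zero. The state space is compact and $P$ preserves continuous functions. So $(\lambda_k\bar P^k)$ has a weak limit point, and it is stationary. Thus $\mu_n$ is the stationary marginal, and Theorem~\ref{thm:main} applies.
\end{proof}

Coupling from the Past for cellular automata \cite{bmm} requires ergodicity, which is strictly stronger than uniqueness \cite{cm}. The lemma needs only uniqueness, but gives no bound on the running time.

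\subsection{Correcting an approximate sampler}

Section~\ref{sec:models} shows that uniqueness alone cannot give finite expected time. A quantitative form of local uniqueness can.

\begin{definition}
A PRS is \emph{$(q,d)$-bounded}, for integers $q\ge2$ and $d\ge1$, if $\cP$ is countable, $2\le|\Omega_\beta|\le q$ for all $\beta$, and the following hold with $F=\cP$. Whatever the answers, a run makes at most $d$ calls and returns with probability 1. There is a known, locally finite, undirected graph on $\cP$ such that $\Alg(\beta)$ calls only $\beta$ and its neighbors.
\end{definition}

Choose a reference output in each $\Omega_\beta$. From here on, describe a family by its coordinates $\mu_i$ at the nonreference pairs $i$. Each $\Phi_i$ is a polynomial in finitely many of these, and $\Phi'$ denotes the Jacobian matrix. Write $\|v\|$ for the supremum norm of a vector and $|v|_1$ for its $\ell_1$ norm. For a matrix, $\|H\|$ is the supremum of the $\ell_1$ norms of its rows. The \emph{cost} of an algorithm is its number of cut runs plus its number of draws from the approximate sampler.

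\begin{theorem}\label{thm:fast}
Let $\Alg$ be $(q,d)$-bounded and locally correct for $\pi$, and put $b=2q(d+1)$. Suppose the following hold for known integers $K,m\ge1$ and a known $c>0$.
\begin{enumerate}
\item There is a matrix $H$ with $H(\Id-\Phi'(\pi))=\Id$ and $\|H\|\le K$.
\item Independent draws are available from a family $\nu$ with $\|\nu-\pi\|\le\delta:=1/(4000K^2b^3)$.
\item Every ball of radius $400Kb+1$ in the graph contains at most $m$ parameters.
\item $\pi_\alpha(x)\ge c$ for all $x\in\Omega_\alpha$.
\end{enumerate}
Then an exact draw from $\pi_\alpha$ can be made at expected cost polynomial in $m,q,d,K$ and $1/c$. The algorithm is not given $\Phi$, $H$, or the probabilities of $\nu$.
\end{theorem}

For finite $\cP$ one may take $m=|\cP|$. On graphs of bounded degree the cost does not depend on $|\cP|$. For \textbf{Nand}, condition 1 holds with $K=1$ for all $p$, including the repelling range.

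We use one published result \cite[Theorem 1]{huber16}. Given $C>1$, $\epsilon\in(0,1)$ and a coin of unknown bias $p$ with $Cp\le1-\epsilon$, a coin of bias $Cp$ can be produced with at most $9.5C/\epsilon$ flips on average. Alternating multiplication and complementation, as in \cite{np}, gives the following.

\begin{lemma}\label{lem:range}
Suppose $|Y|\le\Lambda$, $-\Lambda<a<a'<\Lambda$, and $a+\epsilon\le\mean Y\le a'-\epsilon$ with $\epsilon>0$. Then a variable with values in $\{a,a'\}$ and mean $\mean Y$ can be made from at most $(19\Lambda/\epsilon)^2$ independent copies of $Y$ on average.
\end{lemma}

\begin{proof}
One copy gives a coin of bias $(\mean Y+\Lambda)/(2\Lambda)$. Multiply its bias by $2\Lambda/(a'+\Lambda)$, with slack $\epsilon/(a'+\Lambda)$, and take the complement. Multiply the new bias by $(a'+\Lambda)/(a'-a)$, with slack $\epsilon/(a'-a)$. The result has bias $(a'-\mean Y)/(a'-a)$. Return $a$ on a success and $a'$ otherwise. Each multiplication uses at most $19\Lambda/\epsilon$ inputs on average, and Wald's identity gives the bound.
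\end{proof}

Set $\eta=1/(24Kb^2)$ and $u=(\pi-\nu)/\eta$, so that $\|u\|\le1$. Define the \emph{size} of a polynomial as the sum over its monomials of $|\text{coefficient}|\cdot\max(1,\text{degree})$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:newton}
Under the hypotheses of Theorem~\ref{thm:fast}, for each $i$ one can draw a random polynomial $G_i$ that always has size at most $1/2$ and satisfies $\mean[G_i(u)]=u_i$. The expected cost is polynomial in $m,q,d,K$.
\end{lemma}

We sample the scaled error $u$ by choosing a monomial and multiplying recursive signs. This is the device of Davies and Tan \cite{dt}, applied here to a random polynomial.

\begin{code}{$\Sign(i)$}
1) & Draw $G_i$\\
2) & Select at most one of its monomials, taking $Cz_{j_1}\cdots z_{j_k}$ with probability $|C|$\\
3) & If none is selected, return a uniform element of $\{-1,1\}$\\
4) & Return $\operatorname{sgn}(C)\,\Sign(j_1)\cdots\Sign(j_k)$\\
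\end{code}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
If each call $\Sign(j)$ in line 4 is replaced by an independent sign of mean $u_j$, the output has mean $\mean[G_i(u)]=u_i$. So $\Sign$ is locally correct. Each call makes at most $1/2$ direct recursive calls on average, so the expected total number of calls is at most 2. By the FTPS, $\Sign(i)$ has mean $u_i$. Since each call uses fresh randomness, the expected cost is at most twice the bound of Lemma~\ref{lem:newton}.

Draw $X\sim\nu_\alpha$. For a nonreference $x$, the variable $\ind(X=x)+\eta\,\Sign(\alpha,x)$ has mean $\pi_\alpha(x)$. For the reference output $x$, use $\ind(X=x)-\eta\sum_{y\ne x}\Sign(\alpha,y)$. Both are bounded by 2, and $c\le\pi_\alpha(x)\le1-c$. Lemma~\ref{lem:range} therefore gives a coin of bias $\pi_\alpha(x)$ from at most $(38/c)^2$ copies on average.

Choose $x$ uniformly, flip its coin, and repeat until there is a success. The accepted value has law $\pi_\alpha$, and the expected number of trials is $|\Omega_\alpha|\le q$.
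\end{proof}

\subsection{Contracting schemes}

Let $\rho(\mu,\mu')$ be the supremum over $\beta$ of the total variation distance between $\mu_\beta$ and $\mu'_\beta$. A scheme that contracts $\rho$ need not terminate, but it supplies its own approximate sampler.

\begin{lemma}
Let $\Alg$ be $(q,d)$-bounded and locally correct for $\pi$, with $\pi_\alpha(x)\ge c$ for all $x$. Suppose $\rho(\Phi(\mu),\Phi(\mu'))\le(1-\gamma)\rho(\mu,\mu')$ for all families $\mu,\mu'$, where $c,\gamma>0$ are known. Then $\pi_\alpha$ can be sampled exactly from cut runs alone. On a graph with a known degree bound, the expected cost is bounded in terms of that bound and $q,d,\gamma,c$. For finite $\cP$, it can be made polynomial in $|\cP|,q,d,1/\gamma,1/c$.
\end{lemma}

\begin{proof}
A contraction has only one fixed point, so Theorem~\ref{thm:main} gives an exact sampler. For the cost bounds we verify conditions 1 and 2 of Theorem~\ref{thm:fast}.

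The norm that defines $\rho$ lies between $\|\cdot\|$ and $q\|\cdot\|$. Differentiate the contraction inequality at mixtures of $\pi$ with the uniform family, and let the mixture tend to $\pi$. This shows that $\Phi'(\pi)$ contracts that norm by $1-\gamma$. Hence $\|\Phi'(\pi)^k\|\le q(1-\gamma)^k$, and $H=\sum_{k\ge0}\Phi'(\pi)^k$ satisfies condition 1 with $K=\lceil q/\gamma\rceil$.

Let $\mu^{(0)}$ be the uniform family and $k=\lceil\gamma^{-1}\ln(2/\delta)\rceil$. Then $\nu=\Phi^k(\mu^{(0)})$ satisfies condition 2, and a draw from it takes at most $kd^k$ runs. This gives the first bound.

For finite $\cP$, instead let $\mu^{(j+1)}$ be the empirical output distributions of $N$ runs from each parameter, with answers drawn from $\mu^{(j)}$. Then $\mean\rho(\mu^{(j+1)},\Phi(\mu^{(j)}))\le q|\cP|/\sqrt N$, so
\[
\mean\rho(\mu^{(k)},\pi)\le(1-\gamma)^k+\frac{q|\cP|}{\gamma\sqrt N}\le\delta
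\]
for $N=\lceil(2q|\cP|/(\gamma\delta))^2\rceil$. Take $\nu=\mean\mu^{(k)}$. To draw from $\nu$, build a fresh $\mu^{(k)}$ with $kN|\cP|$ runs and draw from that.
\end{proof}

\section{Models of computation}\label{sec:models}

Given an effective listing of $F$ and its output sets, $\Sample$ runs on a Turing machine with fair bits and makes no rounding error. Whether a finite set of records forces a pair is a finite check. Computing $\ell_n(x;\hat w)$ means deciding finitely many first-order statements about real polynomials with rational coefficients, which is possible by Tarski's theorem \cite{tarski}. All auxiliary probabilities are rational.

The next lemma shows why cut sets are restricted. Its first half is a form of the impossibility result of \cite{agt}.

\begin{lemma}
If cut sets may have countably infinite output sets, or may be uncountable, then no wrapper satisfies Theorem~\ref{thm:main}.
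\end{lemma}

\begin{proof}
In both examples $F=\cP$, and the schemes being compared are padded to take equal numbers of steps.

First take one parameter and outputs in $\{0,1,2,\dots\}$. One scheme calls itself, ignores the answer and returns 0. Its only consistent law is the point mass at 0. So for some $k\ge1$, with positive probability the wrapper returns 0 after at most $k$ runs, having given only answers at most $k$. A second scheme calls itself and returns $k+1$ if the answer is $k+1$. Otherwise it returns 0 or $k+1$ with equal probability. Its only consistent law is the point mass at $k+1$, yet the same histories still have positive probability and lead to output 0.

Next take $\cP=[0,1]$ and outputs in $\{0,1\}$. One scheme calls a uniform parameter and negates the answer. Its only consistent family is $\Bern(1/2)$ everywhere. So for some $k$, the wrapper on input 0 returns 1 within $k$ runs with positive probability.

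Now draw two sets $U_0,U_1$ of $N$ independent uniform points each. The second scheme calls a uniform member of $U_0$ if $\alpha\in U_1$, and a uniform member of $U_1$ otherwise. It negates the answer, except that with probability $1/N$ it returns $\ind(\alpha\in U_1)$. Its map $\Phi$ contracts by $1-1/N$, and almost surely its unique consistent family is the point mass at $\ind(\alpha\in U_1)$. So on input 0 the wrapper must return 0.

Reveal the points only when they are called. The wrapper almost surely never starts a run at an unrevealed point, and each call is a fresh uniform point unless it repeats a revealed one. Thus $k$ runs of the two schemes can be coupled except with probability $(k^2+k)/N$. For large $N$ the wrapper returns 1 with positive probability, a contradiction.
\end{proof}

The absence of a running time bound in Theorem~\ref{thm:main} is also unavoidable.

\begin{lemma}
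There is a $(2,3)$-bounded scheme with one parameter and a unique consistent law on which every wrapper satisfying Theorem~\ref{thm:main} uses infinitely many runs in expectation.
\end{lemma}

\begin{proof}
For $\tau\in[0,1/2]$, let the scheme obtain signs $S_1,S_2,S_3$ recursively and return a sign with mean
\[
(S_1+S_2+S_3)/3+(\tau-S_1S_2S_3)/4.
\]
On means, $\Phi(z)=z+(\tau-z^3)/4$, whose only fixed point is $\tau^{1/3}$.

Given the answers, the probability of output 1 lies in $[1/16,15/16]$ and exceeds its value at $\tau=0$ by $\tau/8$. So each run contributes at most $\tau^2$ to the relative entropy of the wrapper's history at 0 with respect to its history at $\tau$. Let $T$ be the number of completed runs. Apply the chain rule and Pinsker's inequality to histories stopped after $k$ runs, and let $k\to\infty$. This gives $\tau^{1/3}/2\le\tau\sqrt{\mean_0[T]/2}$. Letting $\tau\to0$ shows that $\mean_0[T]=\infty$.
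\end{proof}

\section{Appendix: Drawing the polynomials used by \textbf{Sign}}

We prove Lemma~\ref{lem:newton} by taking one approximate Newton step for the equation $\Phi(\pi)=\pi$. An estimated inverse Jacobian is occasionally poor, but its expectation is a fixed, good approximate inverse, and an unbiased estimate of that is enough. An approximate left inverse with estimable entries is also used in \cite{lwyz}, for a recursion arising from spin systems.

\begin{lemma}\label{lem:monomial}
For each $j$, one run and at most $d$ draws from $\nu$ give a random monomial $W_j(v)=Cv_{j_1}\cdots v_{j_k}$ with $|C|\le3b^k$ and $\mean W_j(v)=\Phi_j(\nu+v)$ for all $v$.
\end{lemma}

\begin{proof}
Let $j=(\beta,x)$ and $\theta=1/(d+1)$. Start a run from $\beta$, and treat each call to a parameter $\beta'$ as follows. With probability $1-\theta$, answer with a draw from $\nu_{\beta'}$ and note the factor $1/(1-\theta)$. Otherwise choose a uniform nonreference $y\in\Omega_{\beta'}$ and a fair sign. Answer $y$ if the sign is positive and the reference output if it is negative. Note the factor $\pm2(|\Omega_{\beta'}|-1)v_{(\beta',y)}/\theta$, with that sign.

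For each possible answer, the expectation of the factor times the indicator of that answer is the mass that $\nu+v$ gives it. Let $W_j$ be the product of the factors times the indicator that the output is $x$. Summing over records gives the stated mean. The bound follows from $(1-\theta)^{-d}<3$.
\end{proof}

Put $J=\Phi'(\nu)$. The lemma gives $\|J\|\le3b$, and applying it with $\pi$ in place of $\nu$ gives $\|\Phi'(\pi)\|\le3b$. Note that $ka^{k-2}\le2$ for $k\ge2$ and $0\le a\le1/2$. Since $b\delta\le1/2$, bounding $W_j$ and its gradient at $v=\pi-\nu$ yields
\begin{equation}\label{eq:taylor}
\|\Phi(\nu)-\nu\|\le3b\delta+\delta\le4b\delta,\qquad
\|\Phi'(\pi)-J\|\le6b^2\delta.
\end{equation}

Fix $i$, let $e_i$ be the corresponding unit row vector, and put $r=400Kb$. The distance between two pairs means the graph distance between their parameters. Let $B_i$ be the set of nonreference pairs within distance $r$ of $i$. The set $B_i$ and the variables that can occur in $W_j$ for $j\in B_i$ together number at most $mq$.

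\begin{lemma}\label{lem:inverse}
At polynomial cost one can draw a row vector $\hat h$, supported on $B_i$, such that $|\hat h|_1\le K$ always and $|e_i-(\mean\hat h)(\Id-J)|_1\le1/32$.
\end{lemma}

\begin{proof}
A standard cutoff argument gives a good row supported on $B_i$. Let $g$ be row $i$ of $H$, let $\chi_j=(1-\operatorname{dist}(i,j)/r)^+$, and put $h^*_j=\chi_jg_j$. Since $g(\Id-\Phi'(\pi))=e_i$ and $\chi_i=1$,
\[
\big(e_i-h^*(\Id-\Phi'(\pi))\big)_l=\sum_jg_j(\chi_j-\chi_l)\Phi'(\pi)_{jl}.
\]
Every nonzero term has $|\chi_j-\chi_l|\le1/r$. So this vector has $\ell_1$ norm at most $3Kb/r<1/128$. By \eqref{eq:taylor}, replacing $\Phi'(\pi)$ by $J$ adds at most $6Kb^2\delta<1/128$. Hence $|e_i-h^*(\Id-J)|_1\le1/64$.

For each $j\in B_i$, estimate row $j$ of $J$ by averaging the linear parts of $N=(384Kbm^2q^2)^2$ copies of $W_j$. Call the estimate $\hat J$, and let $\xi$ be the largest $\ell_1$ error among these rows. Each entry has standard deviation at most $3b/\sqrt N$, so $\mean\xi\le3b(mq)^2/\sqrt N=1/(128K)$.

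Let $\hat h$ minimize $|e_i-h(\Id-\hat J)|_1$ over $h$ supported on $B_i$ with $|h|_1\le K$, with a fixed rule for ties. This is a linear program, and $h^*$ is feasible. Therefore
\[
|e_i-\hat h(\Id-J)|_1\le1/64+2K\xi.
\]
Take expectations and use convexity of the norm.
\end{proof}

The last ingredient turns a vector that is small in mean into one that is always small.

\begin{lemma}\label{lem:shrink}
Let $Y\in\mathbb R^n$ satisfy $|Y|_1\le\Lambda$ for an integer $\Lambda\ge1$, and $|\mean Y|_1\le1/16$. One can draw $Y'$ with $\mean Y'=\mean Y$ and $|Y'|_1\le1/4$ from a number of copies of $Y$ whose mean is polynomial in $n$ and $\Lambda$.
\end{lemma}

\begin{proof}
Let $\bar Y$ be the average of $(32n^2\Lambda)^2$ copies, so that $\mean|\bar Y-\mean Y|_1\le1/(32n)$. Write $\bar Y=Y^0+Y^1$, where $Y^0=\bar Y\,\ind(|\bar Y|_1\le1/8)$. When $Y^1\ne0$ we have $|\mean Y|_1\le|\bar Y|_1/2$, and so $|Y^1|_1\le2|\bar Y-\mean Y|_1$. Hence $|\mean Y^1|_1\le1/(16n)$.

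Apply Lemma~\ref{lem:range} to each coordinate of $Y^1$, with $a'=-a=1/(8n)$ and $\epsilon=1/(16n)$. This gives a vector with mean $\mean Y^1$ and $\ell_1$ norm $1/8$. Add a fresh copy of $Y^0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Draw $\hat h$. Independently, for each $j\in B_i$, draw $W_j$ and an indicator $V_j$ of mean $\nu_j$. Form the polynomial
\[
Q(z)=z_i+\frac1\eta\sum_{j\in B_i}\hat h_j\big(W_j(\eta z)-V_j-\eta z_j\big).
\]
With $\bar h=\mean\hat h$, independence gives
\[
\mean Q(z)=z_i+\eta^{-1}\bar h\big(\Phi(\nu+\eta z)-\nu-\eta z\big).
\]
Since $\nu+\eta u=\pi$, local correctness gives $\mean Q(u)=u_i$.

The terms of $Q$ of degree at least 2 always have size at most
\[
\frac K\eta\max_{k\ge2}3k(b\eta)^k=6Kb^2\eta=\frac14.
\]
Let $Y$ be the vector of constant and linear coefficients of $Q$. It has at most $mq+1$ entries, and $|Y|_1\le1+K(4/\eta+3b+1)$. By \eqref{eq:taylor}, the mean of the constant coefficient has absolute value at most $4Kb\delta/\eta=96/4000<1/32$. The linear coefficients have mean $e_i-\bar h(\Id-J)$, whose $\ell_1$ norm is at most $1/32$ by Lemma~\ref{lem:inverse}. Thus $|\mean Y|_1\le1/16$.

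Use Lemma~\ref{lem:shrink} to draw $Y'$. Let $G_i$ have constant and linear coefficients $Y'$, and take its higher terms from a fresh copy of $Q$. Then $G_i$ has size at most $1/2$, and $\mean G_i(u)=\mean Q(u)=u_i$. Each copy of $Q$ has polynomial cost, and polynomially many copies are used on average.
\end{proof}

\end{document}
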